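\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\let\emptyset=\varnothing
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Neutral Arguments up to a Linear Change of Variables\\
in Binary CLP($\Q$) Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

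\begin{document}

\maketitle

\begin{abstract}
The non-termination criterion of Payet and Mesnard splits the arguments of a
recursive binary CLP clause into neutral and non-neutral ones. Over linear
rational arithmetic, its outcome depends on the choice of variables. It fails
on a plain counting loop, and it succeeds once the bound is replaced with the
distance to the bound. We ask whether, for a given clause, one can find an
invertible linear change of variables that makes the criterion succeed. We
show that this problem is decidable, and that a rational change of variables
exists whenever a real one does. For clauses made of an affine update and a
guard without local variables, strict inequalities being allowed, we give a
polynomial-time algorithm. It returns a change of variables with as many
neutral arguments as possible. For arbitrary linear clauses, with
non-deterministic updates, local variables and strict inequalities, we prove
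that the problem is $\Sigma_2^p$-complete.
\end{abstract}

\section{Introduction}\label{sec-intro}

Termination of a single loop with linear constraints is now well understood.
Affine updates were treated over the reals in~\cite{Tiwari04} and over the
rationals in~\cite{Braverman06}. For non-deterministic loops with weak
inequalities, termination over both fields is decidable~\cite{KOW26} and
coNP-complete~\cite{ZZG26}; the latter paper credits Wang and Tan with
independent upper bounds. The existence of a uniform bound on the length of
runs is studied in~\cite{FGGL26,ZZG26}. In constraint logic programming (CLP),
such a bound means that the most general query does not loop.

A non-termination analyzer for CLP aims at something else, namely classes of
looping queries in which some arguments are ground and others are free. Payet
and Mesnard compute such classes from \emph{neutral argument positions}, which
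they introduced for logic programs~\cite{PM06} and extended to
CLP~\cite{PM04,PM09}. In the criterion of~\cite{PM09}, the neutral arguments
may take any value in an invariant set without affecting the derivation, and on
the other arguments the body of the clause must be more general than its head.
When every position is neutral, this is a closed form of the recurrent sets
of~\cite{Gupta08}. When none is, it is the subsumption test.

The criterion has a limitation, pointed out in~\cite[Example~4.33]{PM09}: a
neutral argument must not interact with a non-neutral one. For instance, it
proves nothing about
\[p(X_1,X_2)\leftarrow 0\le X_1\land X_1\le X_2\land Y_1=X_1+1\land Y_2=X_2
\diamond p(Y_1,Y_2)\;.\]
Here the interaction is only due to the way the clause is written. In the
variables $X_1$ and $X_2-X_1$ it disappears, and the criterion succeeds. Hence
our question: \emph{can one decide whether some linear change of variables
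makes the criterion succeed, and compute one?} To our knowledge it has not been
considered. Changes of variables have been used to bring loops into a
triangular form~\cite{FHG20}, but the condition to be reached here involves the
guard as well as the update.

The finitely many sets of positions that are enumerated in~\cite{PM09} are now
replaced with a continuum of splittings of the space. These are subject to
quadratic conditions, and they involve invariant subspaces of the update, which
are irrational in general. So it is not clear that the question is decidable
over $\Q$. We prove the following, for one recursive binary clause with
rational linear constraints.
\begin{itemize}
\item If a real change of variables makes the criterion succeed, then a
  rational one does, with at least as many neutral positions
  (Corollary~\ref{coro-rational}). The faces of the constraint take over the
  role of the sets of positions.
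\item If the clause consists of an affine update and a guard without local
  variables, then the problem can be solved in polynomial time, and the number
  of neutral positions can be maximized (Theorem~\ref{thm-affine}). No
  enumeration and no eigenvalue computation is needed.
\item In general the problem is $\Sigma_2^p$-complete
  (Theorem~\ref{thm-sigma2}). The lower bound uses strict inequalities, local
  variables and a non-deterministic update.
\end{itemize}

Three of our tools are classical. Farkas' lemma is used as in the synthesis of
affine level mappings~\cite{MS08}. Our candidate subspaces are the greatest
controlled invariant subspaces of control theory~\cite{BM69}; such subspaces,
and quotients of loops, also appear in~\cite{KOW26}. The use of an idempotent
of least rank in a compact convex semigroup comes from the theory of affine
semigroups~\cite{CC59}.

Section~\ref{sec-prelim} fixes the notation. In Section~\ref{sec-change} we
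recall the criterion and give it a form that does not depend on coordinates.
Section~\ref{sec-computing} contains the three results, and
Section~\ref{sec-conclusion} concludes. The proofs are in the appendices.
Throughout, we study when the criterion applies. It remains a sufficient
condition for looping, even after a change of variables
(Example~\ref{ex-parabola}).

\section{Preliminaries}\label{sec-prelim}

We write $[1,n]$ for $\{1,\dots,n\}$ and $I$ for the identity matrix. A
\emph{projection} is a square matrix $M$ with $M^2=M$. For a non-empty set $P$
of vectors, $\aff P$ is its affine hull, $\dir P$ is the span of $P-P$, and
$\cl{P}$ is its closure.

A \emph{polyhedron} is a set $P=\{x \mid g_j(x)\rhd_j 0,\ j\in[1,m]\}$, where
each $g_j$ is affine and each $\rhd_j$ is $\ge$ or $>$. So polyhedra need not
be closed. We denote the linear part of $g_j$ by $\ell_j$. A \emph{face} of $P$
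is a non-empty set $\{x\in P\mid g(x)=0\}$, where $g$ is affine and
non-negative on $P$. We use the following standard facts on a non-empty
polyhedron $P$, see~\cite{Schrijver86}.
\begin{itemize}
\item[(P1)] Linear images of $P$ are polyhedra, and taking the image commutes
  with taking the closure. The set $\cl{P}$ is defined by the inequalities
  $g_j\ge0$. The \emph{lineality space} $\lin P:=\bigcap_j\ker\ell_j$ satisfies
  $P+\lin P=P$, and the minimal faces of $\cl{P}$ are translates of $\lin P$.
\item[(P2)] If $\Phi$ is a face of $P$, then $\dir\Phi$ is the intersection of
  the spaces $\ker\ell_j$ such that $g_j$ vanishes on $\Phi$. If $\Phi$ contains
  a relative interior point of a convex subset of $P$, then it contains this
  subset.
\item[(P3)] (Farkas, Motzkin.) An affine function is non-negative on $P$ if and
  only if it can be written $\lambda_0+\sum_j\lambda_jg_j$ with non-negative
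  coefficients. It is positive on $P$ if and only if this can be done with
  $\lambda_0>0$ or with $\lambda_j>0$ for some strict inequality $j$.
\item[(P4)] If $P$ is given by a rational system of size $s$, then the image of
  $P$ under the deletion of some coordinates is defined by inequalities each of
  size polynomial in $s$. A non-empty polyhedron of $\R^d$ defined by rational
  inequalities each of size at most $s$ has a rational point of size polynomial
  in $d$ and $s$.
\end{itemize}
By linear programming, one can test a rational system for satisfiability, and
compute the affine hull and a relative interior point of its solution set, in
polynomial time. Numbers are written in binary.

A \emph{clause} has the form
$r:=p(\tilde{X})\leftarrow c\diamond p(\tilde{Y})$. Here $\tilde{X}$ and
$\tilde{Y}$ are disjoint sequences of $n$ distinct variables, and $c$ is a
satisfiable conjunction of linear equations and weak or strict inequalities
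with rational coefficients. The other variables of $c$ are \emph{local}. A
first-order sentence over such constraints has the same truth value in $\Q$ and
in $\R$, so we reason in $V:=\R^n$. We let
\begin{itemize}
\item $R\subseteq V\times V$ be the set of values of $(\tilde{X},\tilde{Y})$ in
  the solutions of $c$,
\item $A:=\{x\mid\exists y\ (x,y)\in R\}$ and
  $B:=\{y\mid\exists x\ (x,y)\in R\}$ be the sets described by the head and by
  the body of $r$,
\item $L:=\dir B$.
\end{itemize}
A \emph{query} $\query{p(\tilde{t})}{d}$ is identified with the polyhedron $Q$
of the values of $\tilde{t}$ in the solutions of $d$. A derivation step leads
from $Q$ to $R(Q):=\{y\mid\exists x\in Q\ (x,y)\in R\}$, provided that this set
is not empty. The query \emph{loops} when it has an infinite derivation, that
is, when $R^k(Q)\ne\emptyset$ for every $k$.

\section{Loop Inference with Changes of Variables}\label{sec-change}

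\subsection{The Criterion}

For $\tau\subseteq[1,n]$, we let $\bar\tau:=[1,n]\setminus\tau$, and a subscript
$\tau$ denotes the restriction of a vector, or of a set of vectors, to the
positions in $\tau$. A \emph{filter} is a pair $(\tau,\delta)$, where $\delta$
is a non-empty polyhedron of $\R^\tau$.

\begin{definition}[Passing]\label{def-pass}
The clause $r$ \emph{passes with $\tau$} when there is a filter $(\tau,\delta)$
such that:
\begin{enumerate}
\item for all $(x,y)\in R$ and $s\in\delta$, there is $(x',y')\in R$ with
  $x'_\tau=s$, $x'_{\bar\tau}=x_{\bar\tau}$ and $y'_{\bar\tau}=y_{\bar\tau}$;
\item $B_\tau\subseteq\delta$;
\item $A_{\bar\tau}\subseteq B_{\bar\tau}$.
\end{enumerate}
The positions in $\tau$ are then called \emph{neutral}.
\end{definition}

The first two conditions say that the filter is logically derivation neutral
for $r$~\cite[Definition~4.24]{PM09}. Over linear rational arithmetic, this is
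equivalent to operational derivation neutrality~\cite[Theorems~4.27
and~4.29]{PM09}. Together with the third condition, they form the hypothesis
of~\cite[Theorem~4.19]{PM09}, whose conclusion is that
$\query{p(\tilde{X})}{c}$ loops.

\begin{example}\label{ex-count}
For the clause of Section~\ref{sec-intro}, we have
$A=\{x\mid 0\le x_1\le x_2\}$ and $B=\{y\mid 1\le y_1\le y_2+1\}$. It does not
pass with $\emptyset$, because $(0,0)\in A\setminus B$. Now $(1,0)$ is in
$B\setminus A$. Copying its first coordinate into $(0,0)\in A$, its second
coordinate into $(1,1)\in A$, or both coordinates into any point, gives $(1,0)$
again. So the clause passes with no set of positions.
\end{example}

\subsection{Witnesses}

For an invertible real matrix $C$, let $r^C$ be the clause with relation
$\{(Cx,Cy)\mid(x,y)\in R\}$. If $C$ is irrational, Definition~\ref{def-pass} is
read with real coefficients. A query $Q$ loops with respect to $r$ exactly when
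$CQ$ loops with respect to $r^C$. Translations do not affect
Definition~\ref{def-pass}, so affine changes of variables would bring nothing
more.

For a matrix $T$ and a point $z$, we set
\[f^T_z(x):=z+T(x-z)=Tx+(I-T)z\;.\]
If $T$ keeps some coordinates and sets the others to zero, then $f^T_z$
overwrites the latter with those of $z$. We often use the identities
\begin{gather*}
f^{T'}_z\circ f^T_z=f^{T'T}_z,\qquad f^T_z(x)-x=(I-T)(z-x),\\
f^T_z(x)-f^T_{z'}(x)=(I-T)(z-z')\;.
\end{gather*}

\begin{definition}[Witness]\label{def-witness}
A \emph{witness} for $r$ is a real projection $M$ such that:
\begin{itemize}
\item[(W1)] for all $(x,y)\in R$ and $z\in B$, there is $y'$ with
  $(f^M_z(x),y')\in R$ and $My'=My$;
\item[(W2)] $MA\subseteq MB$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemma-dictionary}
There is an invertible real (resp.\ rational) matrix $C$ such that $r^C$ passes
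with a set of $k$ positions if and only if $r$ has a real (resp.\ rational)
witness of rank $n-k$. Such a matrix $C$ is computed from a rational witness in
polynomial time.
\end{lemma}

A witness describes looping queries in the original variables. The smaller its
rank, the more arguments can be ground after the change of variables.

\begin{proposition}\label{prop-loops}
Let $M$ be a witness. Every query $Q$ such that $MA\subseteq MQ$ and
$(I-M)Q\subseteq(I-M)B$ loops. In particular, this holds for $Q=z+\im M$ with
$z\in B$.
\end{proposition}

\begin{example}[Example~\ref{ex-count} continued]\label{ex-count2}
In the variables $Z_1:=X_1$ and $Z_2:=X_2-X_1$, the guard is
$Z_1\ge0\land Z_2\ge0$, and the clause increments $Z_1$ and decrements $Z_2$. It
passes with $\{1\}$. The corresponding witness is
$M(x_1,x_2):=(0,x_2-x_1)$. With $z=(1,0)$, Proposition~\ref{prop-loops} shows
that $\query{p(1,X)}{\mathit{true}}$ loops. The same witness works if $0\le X_1$
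is removed from the clause. This yields the looping query that is out of reach
in~\cite[Example~4.33]{PM09}.
\end{example}

\section{Computing Witnesses}\label{sec-computing}

\subsection{A Linear Description}

Both $M^2=M$ and (W1) are non-linear in $M$. They can be made linear by fixing
a subspace $H$, which stands for the directions in which the neutral arguments
vary.

\begin{definition}\label{def-T}
Let $H$ be a subspace of $V$. A matrix $T$ is \emph{$H$-neutral} when, for all
$(x,y)\in R$ and $z\in B$, there is $y'\in y+H$ with $(f^T_z(x),y')\in R$. We
let $\cT(H)$ be the set of $H$-neutral matrices $T$ such that
\[TH=0,\qquad (I-T)L\subseteq H,\qquad TV\subseteq L+H\;.\]
\end{definition}

\begin{lemma}\label{lemma-T}
Let $H$ be a subspace of $V$.
\begin{enumerate}
\item If $T\in\cT(H)$, then $T^2$ is a projection in $\cT(H)$. It satisfies
  (W1), its image is $T^2L$, and its rank is $\dim L-\dim(L\cap H)$.
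\item If $\cT(H)$ contains a witness, then $T^2$ is a witness for every
  $T\in\cT(H)$.
\item If $H$ is rational, then $\cT(H)$ is a rational polyhedron.
\end{enumerate}
\end{lemma}

So, once $H$ is known, it is enough to pick any point of a polyhedron and to
square it. What remains is to find $H$.

\subsection{When Witnesses Can Be Chosen Rational}\label{sec-rational}

Write $c$ as a conjunction of inequalities $g_j(x,y,w)\rhd_j0$ for $j\in[1,m]$,
where $w$ holds the local variables and each equation is split into two
inequalities.

\begin{definition}[Candidate]\label{def-candidate}
For $J\subseteq[1,m]$, let
\[\Omega_J:=\{(d,d')\mid\exists d''\ \forall j\in J\ \ell_j(d,d',d'')=0\}\;.\]
The \emph{candidate} $H_J$ is the greatest subspace $H$ of $V$ in which every
$d\in H$ has some $d'\in H$ with $(d,d')\in\Omega_J$.
\end{definition}

The subspaces of the vectors that start an $\Omega_J$-chain of length $k$
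decrease with $k$, and they are stable from $k=n$ on, with limit $H_J$. Hence
$H_J$ is rational and a basis of it can be computed in polynomial time.

\begin{theorem}\label{thm-faces}
Every witness of least rank belongs to $\cT(H_J)$ for some $J\subseteq[1,m]$.
\end{theorem}

The idea is to project $R$ by the witness, to take a minimal face of the result
and to pull it back to a face of $c$. Overwriting the neutral arguments never
leaves this face, so $H_J$ contains all the neutral directions of $L$. Any
direction of $H_J$ that the witness does not erase could be made neutral too,
which would lower the rank.

A non-empty rational polyhedron has a rational point. So
Lemmas~\ref{lemma-dictionary} and~\ref{lemma-T} give:

\begin{corollary}\label{coro-rational}
If $r^C$ passes with $k$ neutral positions for some invertible real matrix $C$,
then $r^{C'}$ passes with at least $k$ neutral positions for some invertible
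rational matrix $C'$. The existence of such a matrix is decidable.
\end{corollary}

\subsection{A Polynomial Algorithm for Affine Clauses}\label{sec-affine}

An \emph{affine clause} has the form
\[p(\tilde{X})\leftarrow g_1(\tilde{X})\rhd_10\land\dots\land
g_m(\tilde{X})\rhd_m0\land\tilde{Y}=F\tilde{X}+b\diamond p(\tilde{Y})\]
with no local variable. We set $u(x):=Fx+b$, so that $B=u(A)$. In this section,
indices $j$ refer to the guard only, and the equations of the update are always
included in $J$. Thus
\[H_J=\{d\mid\ell_jF^kd=0\text{ for all }j\in J\text{ and }0\le k<n\}\]
is the greatest $F$-invariant subspace of $\bigcap_{j\in J}\ker\ell_j$.

\begin{lemma}\label{lemma-hull}
If an affine clause has a witness $M$, then $B\subseteq\aff A$ and
$M\dir A=ML$.
\end{lemma}

So we first check that $B\subseteq\aff A$, and we take rational coordinates on
$\aff A$. Conditions (W1) and (W2) only apply $M$ to differences of points of
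$A\cup B$. Hence a witness, which preserves $\dir A$ by (W1), restricts to a
witness on $\dir A$. Conversely, a witness on $\dir A$, composed with a
projection onto $\dir A$, is a witness of the same rank. \emph{For the rest of
this section we assume that $A$ has a non-empty interior in $V$.} Then $L=FV$.

We need two relaxations of $\cT(H)$. Let $\cS(H)$ be the set of matrices $T$
such that $f^T_z(\cl{A})\subseteq\cl{A}$ for all $z\in B$ and
\[F(I-T)V\subseteq H,\qquad(I-T)(L+H)\subseteq H,\qquad TV\subseteq L+H\;.\]
Let $\cS_0(H):=\{T\in\cS(H)\mid TH=0\}$. By (P3), both sets are closed
polyhedra. Since $u(f^T_z(x))-u(x)=F(I-T)(z-x)$, and the vectors $z-x$ span $V$,
\begin{equation}\label{eq-T-affine}
\cT(H)=\{T\in\cS_0(H)\mid f^T_z(A)\subseteq A\text{ for all }z\in B\}\;.
\end{equation}

\begin{definition}[Rigid]
An index $j$ is \emph{rigid} when $\ell_j(I-M)L=0$ for every witness $M$.
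\end{definition}

In other words, the value of a rigid inequality cannot be changed through the
neutral arguments. The algorithm collects rigid indices until $\cT(H_J)$ is not
empty. There are two possible obstructions, one that is already present for the
closed guard and one that comes from strict inequalities. Each of them reveals
a new rigid index.

\begin{proposition}\label{prop-progress}
Suppose that the affine clause has a witness. Let $J$ be a set of rigid indices
and $H:=H_J$.
\begin{enumerate}
\item If $\cT(H)\ne\emptyset$, then $\cT(H)$ contains a witness of least rank.
\item If $\cS_0(H)=\emptyset$, then there is $j$ such that $\ell_jH\ne0$ and
  $\ell_j(I-T)L=0$ for all $T\in\cS(H)$. Every such $j$ is rigid.
\item Suppose that $\cT(H)=\emptyset\ne\cS_0(H)$. Let $T$ be a relative interior
  point of $\cS_0(H)$, and let $x\in A$ be such that $f^T_z(x)\notin A$ for some
  $z\in B$. Among the sets
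  \[Y_i:=\{a\in A\mid g_i(f^T_{u(a)}(x))=0\}\qquad(\text{$i$ strict}),\]
  let $Y_k$ be a non-empty one of greatest dimension. Then there is $j$ such
  that $\ell_jH\ne0$ and $g_j$ vanishes on $Y_k$. Every such $j$ is rigid.
\end{enumerate}
\end{proposition}

\begin{center}
\begin{tabular}{p{11.3cm}}
\hline
\multicolumn{1}{c}{An algorithm to compute a witness}\\
\hline
Input: an affine clause whose guard has a non-empty interior.
\begin{enumerate}
\item Set $J:=\emptyset$.
\item Set $H:=H_J$. If $\cT(H)\ne\emptyset$, pick a rational $T\in\cT(H)$;
  return $T^2$ if it satisfies (W2), and return ``none'' otherwise.
\item Look for an index $j$ as in item~2 of Proposition~\ref{prop-progress} if
  $\cS_0(H)=\emptyset$, and as in item~3 otherwise.
\item If there is no such index, return ``none''. Otherwise add $j$ to $J$ and
  go to step~2.
\end{enumerate}\\[-2ex]
\hline
\end{tabular}
\end{center}

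\begin{theorem}\label{thm-affine}
Given an affine clause $r$, one can decide in polynomial time whether $r^C$
passes for some invertible real matrix $C$. If so, one can compute in
polynomial time a rational such matrix and a set of neutral positions whose
size is maximal over all real $C$.
\end{theorem}

\begin{example}[Example~\ref{ex-count2} continued]
Use $g_1:=x_1$ and $g_2:=x_2-x_1$ as coordinates, so that $A=[0,\infty)^2$ and
$B=[1,\infty)\times[-1,\infty)$. In the first round, $H=V$. A matrix $T$ of
$\cS(V)$ must be such that $T$ and $I-T$ are non-negative, so it is diagonal.
Taking $x=(0,0)$ and $z=(1,-1)$, we find
$\cS(V)=\{\mathrm{diag}(\lambda,1)\mid0\le\lambda\le1\}$. Hence
$\cS_0(V)=\emptyset$ and the index $2$ is added. In the second round,
$H=\ker\ell_2$ and $\cT(H)=\{\mathrm{diag}(0,1)\}$. This is the witness of
Example~\ref{ex-count2}.
\end{example}

\begin{example}\label{ex-parabola}
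Consider
\[p(X_1,X_2)\leftarrow X_1\ge0\land Y_1=X_1+X_2\land Y_2=X_2-1\diamond
p(Y_1,Y_2)\;.\]
The most general query loops, as $(0,k)$ starts a run of length at least $k$.
We have $\cT(V)=\emptyset$ because $B\not\subseteq A$. The only index that can be
added gives $H=0$, and $\cT(0)=\{I\}$. As $A\not\subseteq B$, the algorithm
returns ``none''. So no linear change of variables makes the criterion succeed.
\end{example}

\subsection{Arbitrary Clauses}

For arbitrary clauses, the choice of a face in Theorem~\ref{thm-faces} can
encode the choice of a truth assignment.

\begin{theorem}\label{thm-sigma2}
Given a clause $r$, deciding whether $r^C$ passes for some invertible matrix
$C$, real or rational, is $\Sigma_2^p$-complete.
\end{theorem}

The intuition for the lower bound is as follows. Each existential Boolean
variable is represented by two arguments. Strict inequalities prevent a witness
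from erasing both, so a witness defines a truth assignment. Condition (W1) then
says that no assignment of the universal variables satisfies a given formula.

\section{Conclusion}\label{sec-conclusion}

Over linear rational arithmetic, the dependence of the criterion of~\cite{PM09}
on the choice of variables can be removed effectively, and no irrational number
is needed for this. For one affine clause, linear programming finds a best
change of variables in polynomial time. For one arbitrary clause, the problem
is $\Sigma_2^p$-complete. We have not determined its exact complexity for
non-deterministic clauses with weak inequalities only, and we have not
considered filters that are shared by several clauses.

\begin{thebibliography}{99}

\bibitem{BM69}
G.~Basile and G.~Marro.
Controlled and conditioned invariant subspaces in linear system theory.
\emph{Journal of Optimization Theory and Applications} 3, 1969.

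\bibitem{Braverman06}
M.~Braverman.
Termination of integer linear programs.
In \emph{Proc.\ of CAV}, 2006.

\bibitem{CC59}
H.~Cohen and H.~S. Collins.
Affine semigroups.
\emph{Transactions of the American Mathematical Society} 93, 1959.

\bibitem{FGGL26}
F.~Frohn, J.~Giesl, P.~Giesl and N.~Lommen.
On deciding constant runtime of linear loops.
arXiv:2601.08492, 2026.

\bibitem{FHG20}
F.~Frohn, M.~Hark and J.~Giesl.
Termination of polynomial loops.
In \emph{Proc.\ of SAS}, 2020.

\bibitem{Gupta08}
A.~Gupta, T.~A. Henzinger, R.~Majumdar, A.~Rybalchenko and R.-G. Xu.
Proving non-termination.
In \emph{Proc.\ of POPL}, 2008.

\bibitem{KOW26}
T.~Karimov, J.~Ouaknine and J.~Worrell.
Termination is decidable for linear constraint loops over the reals.
arXiv:2612.11770, 2026.

\bibitem{MS08}
F.~Mesnard and A.~Serebrenik.
Recurrence with affine level mappings is P-time decidable for CLP(R).
\emph{Theory and Practice of Logic Programming} 8(1), 2008.

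\bibitem{PM04}
\'E.~Payet and F.~Mesnard.
Non-termination inference for constraint logic programs.
In \emph{Proc.\ of SAS}, 2004.

\bibitem{PM06}
\'E.~Payet and F.~Mesnard.
Nontermination inference of logic programs.
\emph{ACM Transactions on Programming Languages and Systems} 28(2), 2006.

\bibitem{PM09}
\'E.~Payet and F.~Mesnard.
A non-termination criterion for binary constraint logic programs.
\emph{Theory and Practice of Logic Programming} 9(2), 2009. arXiv:0807.3451.

\bibitem{Schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Stockmeyer76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1976.

\bibitem{Tiwari04}
A.~Tiwari.
Termination of linear programs.
In \emph{Proc.\ of CAV}, 2004.

\bibitem{ZZG26}
Y.~Zhao, T.~Zhao and T.~Gan.
On the termination of linear constraint loops.
arXiv:2612.20477, 2026.

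\end{thebibliography}

\appendix

\section{Proofs of the Results in Section~\ref{sec-change}}

\subsection{Lemma~\ref{lemma-dictionary}}

The first condition of Definition~\ref{def-pass} gets weaker when $\delta$
shrinks, so we may take $\delta=B_\tau$. Let $D$ be the diagonal projection that
keeps the positions of $\bar\tau$. Then the first and third conditions are (W1)
and (W2) for $D$. By conjugation, $r^C$ passes with $\tau$ if and only if
$C^{-1}DC$ is a witness for $r$. Finally, every projection $M$ of rank $n-k$ has
this form with $|\tau|=k$: take a basis of $\ker M$ and a basis of $\im M$ as the
columns of $C^{-1}$. If $M$ is rational, Gaussian elimination provides rational
bases.

\subsection{Proposition~\ref{prop-loops}}

Let $(x,y)\in R$. There is $q\in Q$ with $Mq=Mx$, and there is $z\in B$ with
$(I-M)q=(I-M)z$. So $q=f^M_z(x)$, and (W1) gives $y'\in R(Q)$ with $My'=My$.
Hence $R(Q)$ is not empty and $MA\subseteq MB\subseteq MR(Q)$. As
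$R(Q)\subseteq B$, the query $R(Q)$ satisfies the hypotheses again, and we
conclude by induction.

\section{Proofs of the Results in Section~\ref{sec-computing}}

We use three observations without further mention. A product of $H$-neutral
matrices is $H$-neutral, because $f^{T'}_z\circ f^T_z=f^{T'T}_z$. For a
projection $M$, we have $L\cap\ker M\subseteq(I-M)L$. In (W1), the vector $y'-y$
lies in $L\cap\ker M$.

\subsection{Lemma~\ref{lemma-T}}

\emph{Item 1.} Every $T\in\cT(H)$ satisfies
\begin{equation}\label{eq-mod}
Td-d\in H\qquad\text{for all }d\in L+H\;.
\end{equation}
As $TV\subseteq L+H$ and $TH=0$, we get $T(I-T)T=0$. So $E:=T^2$ is a projection,
and it clearly belongs to $\cT(H)$. It is $H$-neutral and $EH=0$, so it
satisfies (W1). We have $EV=E(EV)\subseteq E(L+H)=EL$. By~(\ref{eq-mod}) for $E$,
the kernel of $E$ on $L$ is $L\cap H$, which gives the rank.

\emph{Item 2.} We show that a projection $E\in\cT(H)$ satisfies (W2) if and only
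if
\begin{equation}\label{eq-cover}
A\cap(\aff B+H)\subseteq B+H\;,
\end{equation}
a condition in which $E$ does not occur. Assume (W2), and let
$x\in A\cap(\aff B+H)$. Take $z\in B$ with $Ex=Ez$. Then $x-z\in L+H$, so
$x-z\in H$ by~(\ref{eq-mod}). Conversely, assume~(\ref{eq-cover}), and let
$x\in A$ and $z\in B$. The point $f^E_z(x)$ lies in $A\cap(z+L+H)$, hence in
$z'+H$ for some $z'\in B$. Applying $E$ gives $Ex=Ez'$.

\emph{Item 3.} The last three conditions of Definition~\ref{def-T} are rational
linear equations on $T$. The first one says that $(f^T_z(x),y)$ belongs to the
rational polyhedron $R+(0\times H)$ for all $(x,y)\in R$ and $z\in B$. Let
$g\rhd0$ be one of the inequalities that define this polyhedron. The function
$(x,y,z)\mapsto g(f^T_z(x),y)$ is affine, and its coefficients are affine in
$T$. By (P3), it is $\rhd\,0$ on $R\times B$ exactly when $T$, together with some
multipliers, satisfies a rational linear system. Eliminating the multipliers
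gives the result.

\subsection{Theorem~\ref{thm-faces} and Corollary~\ref{coro-rational}}

Let $M$ be a witness of least rank.

\emph{Step 1: $MV=ML$.} Let $V_0$ be the span of $A-B$; it contains $L$. By
(W1), $M(x-z)=f^M_z(x)-z\in A-B$ for $x\in A$ and $z\in B$. So
$MV_0\subseteq V_0$. If $\Pi$ is a projection onto $V_0$, then $M\Pi$ is a
projection that agrees with $M$ on $V_0$, hence a witness. By minimality,
$MV=MV_0$. By (W2), $MV_0=ML$.

\emph{Step 2: the choice of $J$.} Let $P$ be the solution set of $c$, let
$\mu(x,y,w):=(Mx,My)$, and let $\Lambda:=\lin\mu P$. Take a minimal face $\Psi$
of $\mu\cl{P}$; by (P1), it is a translate of $\Lambda$. Then
$\Phi:=\cl{P}\cap\mu^{-1}\Psi$ is a face of $\cl{P}$ with $\mu\Phi=\Psi$. Let $J$
be the set of indices $j$ such that $g_j$ vanishes on $\Phi$. By (P2), $\Omega_J$
is obtained from $\dir\Phi$ by deleting the local coordinates. Therefore
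\begin{equation}\label{eq-lambda}
(Md,Md')\in\Lambda\qquad\text{for all }(d,d')\in\Omega_J\;.
\end{equation}

\emph{Step 3: $(I-M)L\subseteq H_J$.} Let $K:=L\cap\ker M$. For $z\in B$, (W1)
says that the map $(x,y)\mapsto(f^M_z(x),y)$ sends $R$ into $R+(0\times K)$. By
continuity and (P1), it sends $\cl{R}$ into $\cl{R}+(0\times K)$. Fix
$(x,y,w)\in\Phi$. For each $z\in B$, we get a point
$(f^M_z(x),y_z,w_z)\in\cl{P}$ with $y_z\in y+K$. Its image under $\mu$ is
$(Mx,My)$, so it belongs to $\Phi$. Subtracting two such points gives
\[\big((I-M)(z-z'),\,y_z-y_{z'}\big)\in\Omega_J
\qquad\text{with}\qquad y_z-y_{z'}\in K\subseteq(I-M)L\;.\]
The vectors $z-z'$ span $L$. So $(I-M)L$ has the property of
Definition~\ref{def-candidate}, and it is contained in $H_J$.

\emph{Step 4: $MH_J=0$.} Let $N:=MH_J$. By~(\ref{eq-lambda}), every $d\in N$ has
some $d'\in N$ with $(d,d')\in\Lambda$. Let $\Pi$ be a projection of the space
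$\im M$ with kernel $N$, and let $M':=\Pi M$. This is a projection of rank
$\rank M-\dim N$, and it satisfies (W2). We check (W1). Let $(x,y)\in R$ and
$z\in B$. The vector $d:=(M'-M)(x-z)$ lies in $N$; take $d'$ as above. Since
$\mu P+\Lambda=\mu P$, there is $(x_1,y_1)\in R$ with $Mx_1=Mx+d$ and
$My_1=My+d'$. Then $f^M_z(x_1)=f^{M'}_z(x)$. By (W1) for $M$, this point has a
successor $y'$ with $My'=My+d'$, and so $M'y'=M'y$. Thus $M'$ is a witness, and
$N=0$ by minimality.

Now $M$ is $H_J$-neutral, because $K\subseteq H_J$. By Steps~1 and~3,
$MV=ML\subseteq L+H_J$. Together with Steps~3 and~4, this gives $M\in\cT(H_J)$.

For the corollary, take a rational $T\in\cT(H_J)$. By Lemma~\ref{lemma-T}, $T^2$
is a rational witness with the same rank as $M=M^2$. To decide whether a witness
exists, pick a rational $T$ in each non-empty $\cT(H_J)$ and test (W2) for
$T^2$.

\subsection{Lemma~\ref{lemma-hull}}

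Fix $z\in B$. If $x,x'\in A$ and $Mx=Mx'$, then $f^M_z(x)=f^M_z(x')$, so
$Mu(x)=Mu(x')$ by (W1). Every vector of $\dir A$ is a multiple of a difference
of two points of $A$. Hence $MF$ vanishes on $\dir A\cap\ker M$, and
$ML=MF\dir A$ has dimension at most that of $M\dir A$. By (W2),
$M\dir A\subseteq ML$, so these spaces are equal.

By (W1), $f^M_z(x)\in A$ for all $x\in A$ and $z\in B$. Varying $x$ and then $z$,
we see that $M\dir A$ and $(I-M)L$ are contained in $\dir A$. So
$L\subseteq ML+(I-M)L\subseteq\dir A$. Finally, take $x\in A$ and $z\in B$ with
$Mx=Mz$. Then $z=f^M_z(x)\in A$, so $B$ meets $A$ and $B\subseteq\aff A$.

\subsection{Proposition~\ref{prop-progress}}

Recall that $A$ has a non-empty interior. We write $\cS$, $\cS_0$ and $\cT$ for
$\cS(H)$, $\cS_0(H)$ and $\cT(H)$. The elements of $\cS$ preserve $H$ and $L+H$,
and they act as the identity on $(L+H)/H$. Moreover,
$F(I-T'T)=F(I-T')T+F(I-T)$. So $\cS$ is closed under products, and the product
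of an element of $\cS_0$ and an element of $\cS$, in either order, is in
$\cS_0$.

\begin{lemma}\label{lemma-M}
Under the hypotheses of Proposition~\ref{prop-progress}, every witness $M$
satisfies:
\begin{enumerate}
\item $MV=ML$;
\item $F(I-M)V\subseteq L\cap\ker M\subseteq(I-M)L\subseteq H$;
\item $MFH=MH$;
\item $M\in\cS$;
\item $\dir(A\cap B)=L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 is Lemma~\ref{lemma-hull}. By (W1), $MF(I-M)(z-x)=0$ for $x\in A$ and
$z\in B$, so $MF=MFM$. This gives the first inclusion of item~2. It follows that
$(I-M)L$ is $F$-invariant. As the indices of $J$ are rigid, it is contained in
$H_J=H$.

We have $MF(MV)=MFV=ML=MV$, so $MF$ is a bijection of $\im M$. Hence
$MFH=MF(MH)$ has the dimension of $MH$. It is contained in $MH$ because
$FH\subseteq H$, which proves item~3.

Since $FH\subseteq L\cap H$, items~2 and~3 give
$MH=MFH\subseteq FH+(I-M)L\subseteq H$. Also $MV=ML\subseteq L+H$. With (W1) and
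item~2, this proves item~4.

If $z\in B$ and $Mz=Mx$ with $x\in A$, then $z=f^M_z(x)\in A$. So $A\cap B$
contains $\{z\in B\mid Mz\in MA\}$. The set $MA\subseteq MB$ has an interior
point in $\im M$, and this point is the image of a relative interior point $z_0$
of $B$. Thus $A\cap B$ contains a neighbourhood of $z_0$ in $\aff B$, which
proves item~5.
\end{proof}

In the three proofs below, $M$ is an arbitrary witness.

\begin{proof}[Proof of item 1]
Let $T\in\cT$. By~(\ref{eq-T-affine}), (W1) and Lemma~\ref{lemma-M}, we have
$TM\in\cT$. So $(TM)^2$ is a projection of $\cT$ that satisfies (W1). It
satisfies (W2) because $M$ is a right factor of it. Its rank is at most that of
$M$, and $M$ may be chosen of least rank.
\end{proof}

\begin{proof}[Proof of item 2]
The last claim holds because every witness is in $\cS$. We prove that $j$
exists.

\emph{A compact semigroup.} Let $z,z'\in A\cap B$ and $T\in\cS$. The points
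$f^T_z(z')$ and $f^T_{z'}(z)$ lie in $\cl{A}$, and their sum is $z+z'$. So, for
every $i$,
\[0\le g_i(z)+\ell_iT(z'-z)\le g_i(z)+g_i(z')\;.\]
By item~5 of Lemma~\ref{lemma-M}, for each $d\in L$ the numbers $\ell_i(I-T)d$
are bounded as $T$ ranges over $\cS$.

Let $N:=H\cap\lin A$, and let $\Pi$ be a projection with kernel $N$. For
$T\in\cS$, the matrix $\Pi T-T$ maps $V$ into $N$, and $FN\subseteq H$. So
$\Pi T\in\cS$. For $d\in L$, the vector $\Pi(I-T)d$ lies in $H\cap\im\Pi$. On this
space the map $(\ell_1,\dots,\ell_m)$ is injective, and $\ell_i\Pi=\ell_i$. Hence
$\Pi Td$ is bounded as $T$ ranges over $\cS$. Now let
\[\cK:=\{\Pi TM\mid T\in\cS\}\;\subseteq\;\cS\;.\]
This set is non-empty and closed under products. It is a linear image of a
closed polyhedron, so it is closed and convex. It is bounded, because $MV=ML$
and $TM\in\cS$.

\emph{A projection of least rank.} For $S\in\cK$, the powers of $S$ are bounded.
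So the averages $(S+\dots+S^k)/k$ converge to a projection onto $\ker(I-S)$,
which belongs to $\cK$. Let $E$ be a projection of least rank in $\cK$. Each
$T\in\cS$ preserves $H$. It also preserves $\lin A$, because
$f^T_z(\cl{A})\subseteq\cl{A}$. So it preserves $N$. It follows that $EN=0$, hence
$E\Pi=E$ and $N\cap\im E=0$.

Let $T\in\cS$ and $S:=ETE=E\Pi TE\in\cK$. We have $\ker(I-S)\subseteq\im E$, and
equality holds by minimality. Therefore
\begin{equation}\label{eq-ete}
ETE=E\qquad\text{for all }T\in\cS\;.
\end{equation}
Let $z,z'\in B$ and $\nu:=E(I-T)(z'-z)$. By~(\ref{eq-ete}),
\[f^E_z\big(f^T_{z'}(f^E_z(x))\big)=f^E_z(x)+\nu\qquad\text{for all }x\;.\]
So the translation by $\nu$ maps the non-empty set
$f^E_z(\cl{A})\subseteq\cl{A}$ into itself, and $\ell_i\nu\ge0$ for all $i$.
Exchanging $z$ and $z'$ gives $\ell_i\nu\le0$. As $\nu\in EH\subseteq H$, we get
$\nu\in N\cap\im E=0$. Therefore
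\begin{equation}\label{eq-eil}
E(I-T)L=0\qquad\text{for all }T\in\cS\;.
\end{equation}

\emph{The index.} Since $\cS_0=\emptyset$, we have $EH\ne0$. Fix $o\in A\cap B$.
The map $f^E_o$ sends $P:=\cl{A}\cap(o+H)$ onto its subset
$P':=\cl{A}\cap(o+EH)$. The polyhedron $P'$ contains $o$, and its lineality space
is contained in $N\cap\im E=0$. So it has a vertex $a$. The preimage of this
vertex, $\Phi:=\{x\in P\mid Ex=Ea\}$, is a face of $P$.

For $T\in\cS$ and $z\in B$, we have
\[f^T_z(a)-a=(I-T)(z-o)-(I-T)(a-o)\;.\]
This vector is in $H$, because $z-o\in L$ and $a-o\in EH\subseteq H$. It is in
$\ker E$ by~(\ref{eq-eil}) and~(\ref{eq-ete}). Hence $f^T_z(a)\in\Phi$.

By (P2), $\dir\Phi$ is the intersection of $H$ and of the spaces $\ker\ell_j$
such that $g_j$ vanishes on $\Phi$. As $\dir\Phi\subseteq\ker E$ and $EH\ne0$, one
of these indices $j$ satisfies $\ell_jH\ne0$. For this index,
$g_j(f^T_z(a))=0$ for all $T\in\cS$ and $z\in B$. Varying $z$ gives
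$\ell_j(I-T)L=0$.
\end{proof}

\begin{proof}[Proof of item 3]
The point $x$ exists by~(\ref{eq-T-affine}). Each non-empty $Y_i$ is a face of
$A$. The union of the $Y_i$ is
\[Y=\{a\in A\mid f^T_{u(a)}(x)\notin A\}\ne\emptyset\;.\]
We show that $(I-M)L\subseteq\dir Y_k$ and that $H\not\subseteq\dir Y_k$. By (P2),
the second fact gives the index $j$, and the first one shows that it is rigid.

For $z\in B$, the function $T'\mapsto g_i(f^{T'}_z(x))$ is affine and
non-negative on $\cS_0$. If it is positive somewhere on $\cS_0$, then it is
positive at the relative interior point $T$. So, for $z\in B$ and $T'\in\cS_0$,
\begin{equation}\label{eq-generic}
f^{T'}_z(x)\in A\quad\Longrightarrow\quad f^T_z(x)\in A\;.
\end{equation}

\emph{Saturation.} Let $\rho:=M(I-T)F$. We claim that, for $a,a'\in A$,
\begin{equation}\label{eq-sat}
\rho a=\rho a'\quad\Longrightarrow\quad(a\in Y\iff a'\in Y)\;.
\end{equation}
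Let $z:=u(a)$ and $z':=u(a')$, and suppose that $a\notin Y$. From
$M(I-T)(z-z')=0$ we get $f^{MT}_{z'}(x)=f^M_{z'}(f^T_z(x))$. This point is in $A$
by (W1). As $MT\in\cS_0$, (\ref{eq-generic}) gives $a'\notin Y$. The converse is
symmetric.

\emph{The inclusion $(I-M)L\subseteq\dir Y_k$.} By Lemma~\ref{lemma-M},
$F(I-M)V\subseteq H\cap\ker M$. Since $TH=0$, this implies $\rho(I-M)=0$. Let $a$
be a relative interior point of $Y_k$, let $z\in B$, and let
$a':=f^M_z(a)\in A$. The midpoint of $a$ and $a'$ has the same image as $a$ under
$\rho$. By~(\ref{eq-sat}), it belongs to some $Y_i$. By (P2), the face $Y_i$
contains $a$ and $a'$, and then it contains $Y_k$. As $\dim Y_k$ is maximal,
$Y_i=Y_k$. So $f^M_z(a)\in Y_k$ for all $z\in B$. Varying $z$ gives the
inclusion.

\emph{The non-inclusion $H\not\subseteq\dir Y_k$.} By (W2), there is $z\in B$
with $Mz=Mx$. Then $f^{TM}_z(x)=z=f^M_z(x)\in A$, and $TM\in\cS_0$. So
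$f^T_z(x)\in A$ by~(\ref{eq-generic}), which shows that $Y\ne A$. Hence every
non-empty $Y_i$ is a proper face, and $Y$ misses the interior of $A$. The
interior of the convex set $\rho A$ in $\rho V$ is the image of the interior of
$A$. By~(\ref{eq-sat}), $\rho Y_k$ misses it. As $\rho Y_k$ is a convex subset of
$\rho A$, we get $\rho(\dir Y_k)\ne\rho V$. On the other hand, by
Lemma~\ref{lemma-M} and because $TFH=0$,
\[\rho V=M(I-T)L\subseteq MH=MFH=\rho H\;.\]
So $H\not\subseteq\dir Y_k$.
\end{proof}

\subsection{Theorem~\ref{thm-affine}}

After the reduction that follows Lemma~\ref{lemma-hull}, we run the algorithm.
Each added index satisfies $\ell_jH\ne0$, so $\dim H$ decreases and there are at
most $n+1$ rounds. A returned matrix is a witness by Lemma~\ref{lemma-T}.
Conversely, suppose that a witness exists. By
Proposition~\ref{prop-progress}, $J$ only contains rigid indices and step~4
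never answers ``none''. So the algorithm reaches a non-empty $\cT(H)$, which
contains a witness of least rank. By Lemma~\ref{lemma-T}, $T^2$ is then a
witness of the same rank. Lemma~\ref{lemma-dictionary} turns it into the
required change of variables.

It remains to bound the cost of a round. All its data are computed from the
clause and from the set $J$, so the sizes of numbers do not accumulate from one
round to the next. For each $i$, the function
$(x,a)\mapsto g_i(f^T_{u(a)}(x))$ is affine, with coefficients that are affine
in $T$. Applying (P3) to these $m$ functions on $A\times A$, we describe each of
$\cS(H)$, $\cS_0(H)$ and $\cT(H)$ by a linear system of polynomial size in $T$
and some multipliers. A relative interior point of such a system yields a
relative interior point of the set that it describes. So linear programming
gives the emptiness tests, the matrix $T$, the affine hull of $\cS(H)$, the
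point $x$ and the affine hulls of the sets $Y_i$. The index $j$ is then found by
linear algebra.

Finally, we have to test (W2) for the projection $E:=T^2\in\cT(H)$. Fix a
rational $z\in B$. By (W1),
\[EA=\{v\in\im E\mid v+(I-E)z\in A\}\;.\]
Since $EF(I-E)=0$, the set $EB$ is the image of $EA$ under the affine map
$v\mapsto Eu(v)$ of $\im E$. This map is a bijection, because
$EF(\im E)=EFV=EL=\im E$. So both $EA$ and $EB$ are given by explicit systems of
$m$ inequalities on $\im E$, and their inclusion is decided by linear
programming.

\subsection{Theorem~\ref{thm-sigma2}}

By Lemma~\ref{lemma-dictionary} and Corollary~\ref{coro-rational}, the real and
the rational problems both amount to the existence of a witness.

\begin{proof}[Upper bound]
If a witness exists, then some $\cT(H_J)$ contains one, by
Theorem~\ref{thm-faces}. The space $H_J$ has a basis of polynomial size. By
(P4), the polyhedra $R\times B$ and $R+(0\times H_J)$ are obtained by deleting
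coordinates from systems of polynomial size, and the latter is defined by
inequalities each of polynomial size. In the proof of item~3 of
Lemma~\ref{lemma-T}, apply (P3) to the system for $R\times B$, local variables
included. Each inequality of $R+(0\times H_J)$ then gives a system of polynomial
size with its own multipliers. By (P4) again, $\cT(H_J)$ is defined by
inequalities each of polynomial size, and it has a rational point $T$ of
polynomial size. So $T^2$ is a witness of polynomial size.

For a given rational projection $M$, condition (W1) is the inclusion
\[\{(f^M_z(x),My)\mid(x,y)\in R,\ z\in B\}\subseteq\{(x',My')\mid(x',y')\in R\}\;,\]
and (W2) is $MA\subseteq MB$. Each side is obtained by deleting coordinates from
a system of polynomial size. If an inclusion fails, then by (P4) it fails at a
point of polynomial size, which can be checked by linear programming. So the
verification is in coNP, and the problem is in $\Sigma_2^p$.
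\end{proof}

\begin{proof}[Lower bound]
Let $\varphi$ be a conjunction of $s\ge1$ disjunctions of literals, over a set of
\emph{existential} variables and $q$ \emph{universal} variables. It is
$\Sigma_2^p$-hard to decide whether there is an assignment $\sigma$ of the
existential variables such that $\varphi(\sigma,v)$ is false for all
$v\in\{0,1\}^q$~\cite{Stockmeyer76}.

\emph{The clause.} The points of $V$ are written $(\xi,v,t,\omega)$. Here $\xi$
has one coordinate $\xi_l$ for each of the two literals $l$ of each existential
variable, $v\in\R^q$ and $t,\omega\in\R$. We write $\bar l$ for the complement of
$l$, $e_l$ for the unit vector of $\xi_l$, and $\one$ for the vector $\xi$ whose
entries are all $1$. At a point of $V$, the \emph{value} of an existential
literal $l$ is $2t-\xi_l$. The value of the $i$-th universal variable is $v_i$,
and that of its negation is $t-v_i$. Let $h$ be the sum, over the disjunctions of
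$\varphi$, of the maximum of $0$ and of the values of their literals. We set
\begin{align*}
\Xi&:=\{\xi\mid\xi_l\le2\xi_{\bar l}\text{ for all }l\}\;,\\
B_0&:=\{(\xi,v,t,0)\mid\xi\in\Xi,\ t\ge0,\ v\in[0,t]^q,\ h\le(s-1)t\}\;,\\
B_1&:=\{(\one,v,1,0)\mid v\in[0,1]^q\}\;,\\
A&:=\{(\xi,0,0,\omega)\mid\xi_l>0\text{ for all }l,\ \omega\ge0\}\;.
\end{align*}
The relation $R$ gives the point $(\xi,0,0,\omega)\in A$ the set of successors
$B_0+\omega B_1$. It is defined by a linear constraint of polynomial size, with
one local variable bounding each maximum in $h$, and local variables for a point
$(\omega\one,v',\omega,0)$ with $v'\in[0,\omega]^q$.

The set $B_0$ is a convex cone. The vectors of $\Xi$ are non-negative, so
$(\xi,0,0,0)\in B_0\subseteq B$ for all $\xi\in\Xi$. Every point of $B$ satisfies
$\xi\in\Xi$ and $\omega=0$.

\emph{From an assignment to a witness.} Suppose that $\varphi(\sigma,v)$ is false
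for all $v\in\{0,1\}^q$. Let $M(\xi,v,t,\omega):=(\xi',v,t,0)$, where
$\xi'_l:=\xi_l$ and $\xi'_{\bar l}:=\xi_l/2$ for each literal $l$ that is true in
$\sigma$. This is a projection. For $x\in A$, we have $Mx\in B_0$, so
$Mx=M(Mx)\in MB$ and (W2) holds.

For $z\in B$, the vector $(I-M)z$ is non-negative at the false literals and zero
elsewhere. So, for $x\in A$, the point $f^M_z(x)=Mx+(I-M)z$ is in $A$ and has
$\omega=0$. Its set of successors is $B_0$. As $B_0$ is a convex cone, (W1)
follows from $B_1\subseteq B_0+\ker M$, which we now prove. Let $\xi^\sigma$ be
$1$ at the true literals and $2$ at the false ones. For $v\in\{0,1\}^q$, the
values of the literals at $(\xi^\sigma,v,1,0)$ are their truth values. So
$h\le s-1$ and this point is in $B_0$. By convexity, the same holds for all
$v\in[0,1]^q$. It remains to notice that $(\xi^\sigma-\one,0,0,0)\in\ker M$.

\emph{From a witness to an assignment.} Let $M$ be any real witness. The set
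$\cl{A}$ is the non-negative orthant of the coordinates $\xi$ and $\omega$. Taking
$z=0$ in (W1) gives $MA\subseteq A$, hence $M\cl{A}\subseteq\cl{A}$. Letting $x$
tend to $0$ gives $(I-M)B\subseteq\cl{A}$.

Call an existential literal $l$ \emph{erased} when $Me_l=0$. If $z\in B$ and
$(I-M)z$ is positive at $l$, then $l$ is erased, because $M(I-M)z=0$ and $M$
preserves the orthant. So every vector of $(I-M)L$ vanishes at $v$, at $t$ and at
each literal that is not erased.

The point $z_l:=e_l+e_{\bar l}$ is in $B\cap\cl{A}$. Both $Mz_l$ and $z_l-Mz_l$
are in $\cl{A}$, so $Mz_l$ vanishes outside $l$ and $\bar l$. Now
$M(\one,0,0,0)$ belongs to $A$, and it is the sum of the vectors $Mz_l$ over the
existential variables. Therefore $Mz_l\ne0$, that is, $l$ and $\bar l$ are not
both erased. Choose an assignment $\sigma$ none of whose true literals is
erased.

Let $x:=(\one,0,0,1)\in A$; every point of $B_1$ is a successor of $x$. By (W2),
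there is $z\in B$ with $Mz=Mx$. Then $f^M_z(x)=z$, and this point has $\omega=0$,
so its successors lie in $B_0$. Let $v\in\{0,1\}^q$. By (W1), there is $y'\in B_0$
with
\[y'-(\one,v,1,0)\in L\cap\ker M\subseteq(I-M)L\;.\]
Hence $y'=(\xi,v,1,0)$, with $\xi_l=1$ for each literal $l$ that is true in
$\sigma$. Every literal that is true under $(\sigma,v)$ has value $1$ at $y'$. So
$h(y')$ is at least the number of disjunctions that $(\sigma,v)$ satisfies. Since
$h(y')\le s-1$, the formula $\varphi(\sigma,v)$ is false.
\end{proof}

\end{document}
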